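# The time elapsed equation of a point process: derivation without moments and a first moment threshold for uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chevallier, Cáceres, Doumic and Reynaud-Bouret proved that, for a spike train with finite expected counts, the law of the age is a weak solution of an age-structured equation. The rate in this equation is the conditional mean of the intensity given the age. We study the equation for all non-explosive point processes with an intensity and a finite initial age. It remains valid, and holds in the strong sense along characteristics. Within this class, the rate and the initial condition determine the age laws as soon as one process having these data has finite expected counts. This condition is optimal. For every law on $\{4,5,\dots\}$ with infinite mean, we construct a single Borel rate shared by processes whose count in a first time bin has this law. Their counts in finitely many later bins follow any prescribed law on a given finite set, up to an error fixed in advance. Finally, we characterize the solutions that come from non-explosive point processes.

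## Introduction

The activity of a neuron is recorded as a list of spike times and modelled by a point process. A large population is more often described by the distribution of the *age*, the time elapsed since the last spike. Pakdaman, Perthame and Salort [16] proposed an age-structured equation for this distribution.

Chevallier, Cáceres, Doumic and Reynaud-Bouret [4] connected the two descriptions. Their main theorem says that, if expected spike counts are finite, the law of the age is a weak solution of an equation of this type, with rate $\rho(t,s)=\mathbb E[\lambda_t\mid S_{t-}=s]$. They leave open whether the solution has a density and solves the equation in a strong sense in general. They obtain uniqueness for particular models with bounded coefficients.

Three lines of work are close to this result.

* The nonlinear equation of [16] has been derived as a mean-field limit of age-dependent Hawkes processes, under Lipschitz and boundedness assumptions [3].
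* Measure solutions of the renewal equation have been studied in [8], and Kolmogorov's equations with unbounded jump rates in [7].
* The passage from $\lambda$ to $\rho$ is a Markovian projection in the sense of Gyöngy [9] and Brunick and Shreve [2]. Larsson and Long [13, 14] extended this theory to semimartingales with jumps.

The last results are the most general ones we know. They produce a solution of a martingale problem with the right marginals. They do not say that this solution has finitely many jumps, or that the projected coefficients determine the marginals.

Our aim is to find the exact role of the moment assumption in [4]. We work with non-explosive point processes that have an intensity and a finite initial age.

1. The assumption is not needed to obtain the equation, even in the strong sense (Theorem 3.1).
2. It gives uniqueness and stability among all such processes, with no condition on the rate and no moment condition on the competing process (Theorem 3.2).
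3. It cannot be weakened. For *any* count law on $\{4,5,\dots\}$ with infinite mean, there is a rate compatible with almost opposite behaviours of the neuron (Theorem 3.3 and Corollary 3.4). This is our main result.
4. A balance property describes exactly which solutions come from such processes (Theorem 3.5).

Non-uniqueness for Kolmogorov's equations is classically obtained by restarting a chain after an explosion [5]. In Theorem 3.3 no process explodes: each has finitely many spikes in $(0,\infty)$.

Sections 1 and 2 introduce the equation and the point processes. Section 3 states the results and Section 4 gives examples. The proofs are in two appendices.

## 1. The time elapsed equation

In [16], the density $n(t,s)$ of neurons of age $s$ at time $t$ solves

$$
\partial_t n+\partial_s n+p(s,X(t))\,n=0,\qquad n(t,0)=\int_0^\infty p(s,X(t))\,n(t,s)\,ds, \tag{PPS}
$$

where $X(t)$ measures the activity of the network.

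We replace $p(s,X(t))$ by a Borel function $\rho:(0,\infty)^2\to[0,\infty)$. We replace $n$ by a measurable family $(u_t)_{t\ge0}$ of probability measures on $[0,\infty)$, with $u_t(\{0\})=0$ for $t>0$, and write $u(dt,ds)=u_t(ds)\,dt$.

We call $u$ a *weak solution* if $\int_0^T\!\int (s\wedge1)\rho\,du<\infty$ for all $T$ and

$$
\int(\partial_t+\partial_s)\varphi\,du+\int[\varphi(t,0)-\varphi(t,s)]\,\rho(t,s)\,u(dt,ds)+\int\varphi(0,s)\,u_0(ds)=0. \tag{1.1}
$$

As in [4], the test functions are smooth, bounded with bounded derivatives, and vanish for large $t$.

Characteristics are indexed by the date $a=t-s$ of the last spike. We write $\nu_t$ for the image of $u_t$ under $s\mapsto t-s$. We also use $a^+=\max(a,0)$, the distance $d_{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$, and the reference measures

$$
m=\nu_0+\mathrm{Leb}_{(0,\infty)}\ \text{ on }\mathbb R,\qquad \ell=\mathrm{Leb}_{(0,\infty)}+\delta_\infty\ \text{ on }(0,\infty].
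$$

## 2. Spike trains and their rates

### 2.1. Intensities

Let $N$ be a simple point process adapted to a filtration $(\mathcal F_t)_{t\geq0}$, which may be larger than the natural one. Its positive points are $T_1<T_2<\cdots$, with $T_n=\infty$ if there are fewer than $n$ of them. We put $N_t=N((0,t])$.

A predictable process $\lambda\ge0$ is an intensity of $N$ if $\mathbb E\int_{(0,\infty)} H_t\,N(dt)=\mathbb E\int_0^\infty H_t\lambda_t\,dt$ for all predictable $H\ge0$. We consider three assumptions.

> $(\mathcal A_{T_0})$ There is a last point $T_0\in(-\infty,0]$, and it is $\mathcal F_0$-measurable.
>
> $(\mathcal A^{a.s.})$ For all $T$, $\int_0^T\lambda_t\,dt<\infty$ almost surely. In particular $N$ does not explode.
>
> $(\mathcal A^{exp})$ For all $T$, $\mathbb E N_T=\mathbb E\int_0^T\lambda_t\,dt<\infty$.

**Definition 2.1.** A *spike train* is a simple point process with an intensity that satisfies $(\mathcal A_{T_0})$ and $(\mathcal A^{a.s.})$. Its age is $S_t=t-T_{N_t}$, and $u_t$ is the law of $S_t$. A Borel function $\rho:(0,\infty)^2\to[0,\infty)$ is a *rate* of $N$ if, for all Borel $F\ge0$,

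$$
\mathbb E\int_0^\infty F(t,S_{t-})\lambda_t\,dt=\int F\rho\,du. \tag{2.1}
$$

For fixed $t>0$ we have $S_t=S_{t-}>0$ almost surely. Thus (2.1) says that $\rho(t,s)=\mathbb E[\lambda_t\mid S_{t-}=s]$, $u$-almost everywhere.

In this language, the main theorem of [4] (Theorem 3.3 there) reads as follows: *under $(\mathcal A^{exp})$, a spike train in its natural filtration has a rate, and $u$ satisfies (1.1).*

### 2.2. The gap measure

On $\Delta=\{(a,b)\in\mathbb R\times(0,\infty]:a<b\}$, define the *gap measure* of $N$ by

$$
\gamma=\sum_{n\ge0}\mathbb P\big(T_n<\infty,\ (T_n,T_{n+1})\in\cdot\,\big).
$$

Exactly one gap straddles a given time, so

$$
\nu_t(da)=\mathbf 1_{a\le t}\,\gamma(da\times(t,\infty]),\qquad t\ge0. \tag{2.2}
$$

The left side of (2.1) equals $\int_{b<\infty}F(b,b-a)\,d\gamma$. Hence $\rho$ is a rate of $N$ if and only if

$$
\gamma(da,db)=\rho(b,b-a)\,\nu_b(da)\,db\quad\text{on }\{b<\infty\}. \tag{2.3}
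$$

## 3. From point processes to the PDE and back

### 3.1. The equation without moment assumption

**Theorem 3.1.** *Let $N$ be a spike train.*

*(i) It has a rate $\rho$, with $\int_0^T\!\int(s\wedge1)\rho\,du\le1+T$ for all $T$, and $u$ is a weak solution.*

*(ii) There is a Borel function $g(a,t)\in[0,\infty]$, defined for $t\ge a^+$, such that $\nu_t(da)=\mathbf 1_{a\le t}\,g(a,t)\,m(da)$ for every $t\ge0$. For $m$-almost every $a$, the function $g(a,\cdot)$ is finite and locally absolutely continuous on $(a^+,\infty)$, and*

$$
g(a,t)=g(a,r)\exp\Big(-\int_r^t\rho(x,x-a)\,dx\Big),\qquad a^+<r\le t, \tag{3.1}
$$

$$
\lim_{t\downarrow a^+}g(a,t)=g(a,a^+)=
\begin{cases}1,&a\le0,\\[2pt] \int\rho(a,s)\,u_a(ds)=\mathbb E\lambda_a\in[0,\infty],&a>0.\end{cases} \tag{3.2}
$$

So $u_t$ always has the density $n(t,s)=g(t-s,t)$ on $(0,t)$, and it is absolutely continuous whenever $u_0$ is. Formula (3.1) is the transport equation along characteristics. Formula (3.2) gives the initial and boundary conditions as pointwise limits. This answers the regularity question raised after the main theorem of [4].

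Part (i) is the easy part. The age has bounded variation on $[0,T]$, apart from its first jump, uniformly in the sample. Once this is noticed, the weak equation for compactly supported test functions also follows from the computation leading to (3.8) in [13].

### 3.2. When the equation determines the age

**Theorem 3.2.** *Let $N,\tilde N$ be spike trains with rates $\rho,\tilde\rho$ and age laws $u_t,\tilde u_t$.*

*(i) If $\mathbb EN_T<\infty$, then*

$$
d_{TV}(u_T,\tilde u_T)\le d_{TV}(u_0,\tilde u_0)+\int_0^T\!\!\int|\rho-\tilde\rho|(t,s)\,(u_t\wedge\tilde u_t)(ds)\,dt. \tag{3.3}
$$

*(ii) If $\rho=\tilde\rho$ and $u_0=\tilde u_0$, then $u_t$ and $\tilde u_t$ have the same null sets for every $t$. No moment assumption is needed for this.*

The proof of (i) follows the classical $L^1$ contraction argument for renewal equations (see [17]). Here the rates are only Borel, and $\tilde N$ may have infinite expected counts.

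Without a first moment, the conclusion of (i) can fail by almost as much as (ii) allows.

**Theorem 3.3.** *Fix a bin width $\varepsilon>0$, an error $\delta\in(0,1)$, an integer $M\ge1$ and a nonempty finite set $J\subset\mathbb N^M$. Let $c$ be the uniform law on $J$. Let $Y$ be a random variable in $\{4,5,\dots\}$ with $\mathbb EY=\infty$.*

*There are a Borel function $\rho$ and a number $\theta\in[1-\delta,1)$ with the following property. For every initial law $u_0$ and every probability $\mu$ on $J$, there is a spike train $N^\mu$ with initial age law $u_0$ and rate $\rho$ such that:*

*(i) $N^\mu_\varepsilon$ has the law of $Y$, and there is no spike after $(M+1)\varepsilon$;*

*(ii) the vector of counts $\big(N^\mu((k\varepsilon,(k+1)\varepsilon])\big)_{1\le k\le M}$ has law $\theta\mu+(1-\theta)c$;*

*(iii) $d_{TV}(u^\mu_\varepsilon,u^{\mu'}_\varepsilon)\ge\theta\, d_{TV}(\mu,\mu')$ for all $\mu,\mu'$.*

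The rate does not depend on $\mu$. For example, take $J=\{0,1\}^M$. One equation with one initial condition then describes both a neuron that fires in each of the $M$ bins and a neuron that is silent in all of them, each with probability at least $1-\delta$. By Theorem 3.2(ii), this would be impossible with $\delta=0$.

The construction works as follows. The position of a spike encodes a label in $J$, and the last label of the first bin dictates the later spikes. A trajectory may choose its labels with a bias towards $\mu$. The effect of this bias on the rate is cancelled exactly by trajectories with many more spikes. Their own bias is cancelled by trajectories with still more spikes, and so on. The infinite mean allows this to continue forever.

**Corollary 3.4.** *Fix $T>0$ and a law $\mathcal Y$ on $\{4,5,\dots\}$. Consider pairs of spike trains with the same initial age law and a common rate, such that $N_T$ and $\tilde N_T$ both have law $\mathcal Y$.*

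* *If $\mathcal Y$ has finite mean, every such pair has $u_t=\tilde u_t$ for all $t\le T$.*
* *If $\mathcal Y$ has infinite mean, then for every $\delta\in(0,1)$ some such pair has $d_{TV}(u_T,\tilde u_T)\ge1-\delta$.*

The first point follows from (3.3). The second is Theorem 3.3(iii) with $\varepsilon=T$, $J=\{0,1\}$ and two Dirac masses.

In particular, no condition $\mathbb E\Psi(N_T)<\infty$ with $0\le\Psi(n)=o(n)$ ensures uniqueness. To see this, choose increasing integers $n_k\ge 2^{k+2}$ with $\Psi(n_k)\le2^{-k}n_k$, and give $n_k$ a probability proportional to $1/n_k$.

### 3.3. Which solutions come from spike trains

Let $(\rho,u)$ be as in Section 1. For Borel sets $A,A'\subset\mathbb R$, put

$$
Q_{r,T}(A,A')=\int_r^T\mathbf 1_{A'}(t)\int_A\rho(t,t-a)\,\nu_t(da)\,dt\in[0,\infty].
$$

For a spike train, this is the mean number of spikes in $A'\cap(r,T]$ whose predecessor lies in $A$. We introduce the following property.

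> $(\mathcal P_{bal})$ For all $0\le r<T$ and all Borel $A\subset\mathbb R$, the equality
> $$\nu_T(A)+Q_{r,T}(A,A^c)=\nu_r(A)+Q_{r,T}(A^c,A)$$
> holds in $[0,\infty]$.

**Theorem 3.5.** *There is a spike train with rate $\rho$ and age laws $(u_t)_{t\ge0}$ if and only if $(\rho,u)$ satisfies $(\mathcal P_{bal})$.*

Thus $(\mathcal P_{bal})$ implies (1.1). Section 4.3 shows that it is strictly stronger. Theorems 3.2 and 3.3 can now be read as statements about the solutions of the PDE that satisfy $(\mathcal P_{bal})$.

The proof uses max-flow min-cut duality. Lovász [15] proved this duality, and a path decomposition, for finite measures. Flows made of finite paths in countable networks are studied in [1]. Here the gap measure has infinite mass, and the decomposition must also produce an intensity. A related enlargement of the class of test functions underlies the reflecting solutions of Hoeksema, Rossi and Tse [10].

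## 4. Examples

### 4.1. Hawkes and Wold processes

Consider the linear Hawkes processes of [4, Proposition 4.3]. Their initial age has a density, and $(\mathcal A^{exp})$ is verified in [4]. The existence of a density at later times is left open there.

Theorem 3.1 provides this density. Theorem 3.2 shows that no other family of age laws of a spike train has the same rate and initial condition. Both conclusions apply to any nonlinear Hawkes process or generalized Wold process with finite expected counts and an absolutely continuous initial age.

### 4.2. A heterogeneous Poisson population

Let $\Lambda>0$ be $\mathcal F_0$-measurable with $\mathbb Ee^{-s\Lambda}=e^{-\sqrt s}$. Given $\Lambda$, let $N$ be a Poisson process on $\mathbb R$ with intensity $\Lambda$. Then $\mathbb EN_T=\infty$, so the theorem of [4] does not apply. Theorem 3.1 does, with

$$
n(t,s)=\frac{e^{-\sqrt s}}{2\sqrt s},\qquad \rho(t,s)=\frac{\mathbb E[\Lambda^2e^{-s\Lambda}]}{\mathbb E[\Lambda e^{-s\Lambda}]}=\frac1{2s}+\frac1{2\sqrt s}.
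$$

This rate is not integrable at $s=0$. Hence no spike train that fires after time $0$ has intensity $\rho(t,S_{t-})$. In particular, Theorem 3.5 cannot be proved by using $\rho$ as an intensity.

### 4.3. The zeros of Brownian motion

The following criterion makes Theorem 3.5 easy to apply.

**Proposition 4.1.** *Let $\nu_0$ be a probability on $(-\infty,0]$, and let $\gamma=e\cdot(m\otimes\ell)$ be a measure on $\Delta$. Assume that the right side of (2.2) equals $\nu_0$ for $t=0$ and has mass one for every $t>0$. Assume also that, for all $0<r<T$, there are a Borel function $j\ge0$ and a constant $C$ with*

$$
j(b-a)\le e(a,b)\le Cj(b-a)\qquad\text{for }r<a<b\le T.
$$

*Then $\gamma$ is the gap measure of a spike train.*

Let a Brownian motion start at $x\ne0$. Let $\tau$ be its first zero, and let $G_t$ be its last zero before $t$, with $G_t=0$ if $\tau>t$. By the arcsine law and the Markov property at $\tau$, the variable $G_t$ has density $e^{-x^2/2a}/(\pi\sqrt{a(t-a)})$ on $(0,t)$.

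Apply Proposition 4.1 with $\nu_0=\delta_0$, with $e(0,\cdot)$ the density of $\tau$, with $e(\cdot,\infty)=0$, and with

$$
e(a,b)=\frac{e^{-x^2/2a}}{2\pi\sqrt a\,(b-a)^{3/2}},\qquad 0<a<b<\infty.
$$

We obtain a *locally finite* point process whose last point before $t$ has the law of $G_t$ for every $t$. Its rate is $1/(2s)$ for $s<t$.

Now let $x\to0$ in (1.1). The contribution of the characteristic $a=0$ to the first two integrals vanishes, because $\tau\to0$ in probability. The remaining terms converge by dominated convergence. So the arcsine density $1/(\pi\sqrt{s(t-s)})$ is a weak solution with $\rho=1/(2s)$ and $u_0=\delta_0$. It does not come from a spike train, for which $\mathbb P(S_t=t)=\mathbb P(T_1>t)$ would be positive for small $t$.

## Conclusion

The age-structured equation holds for every spike train. A finite expected count is needed only to recover the age laws from the equation, and in the sense of Corollary 3.4 it is the exact condition for this.

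The rate built in Theorem 3.3 is unbounded and very irregular in the date of the last spike. We do not know which regularity of $\rho$ restores uniqueness when expected counts are infinite.

## Appendix A. Proofs concerning the equation

### A.1. Proof of Theorem 3.1

**(i)** The gaps contained in $(0,T]$ are disjoint, and only one gap starts at a non-positive time. Hence

$$
\int_{(0,T]}(S_{t-}\wedge1)\,N(dt)\le1+T. \tag{A.1}
$$

The measure $C\mapsto\mathbb E\int\mathbf 1_C(t,S_{t-})\lambda_t\,dt$ on $(0,\infty)^2$ is therefore $\sigma$-finite. It vanishes on $u$-null sets. A finite version of its density is a rate $\rho$, and (A.1) gives the announced bound.

Since $N$ does not explode, every test function satisfies the pathwise identity of [4, Proposition 3.1]:

$$
\int_0^\infty(\partial_t+\partial_s)\varphi(t,S_t)\,dt+\int_{(0,\infty)}[\varphi(t,0)-\varphi(t,S_{t-})]\,N(dt)+\varphi(0,S_0)=0.
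$$

We have $|\varphi(t,0)-\varphi(t,s)|\le C(s\wedge1)\mathbf 1_{t\le T}$ for some $C$ and $T$. By (A.1), we may take expectations of the positive and negative parts of the second integrand separately. With (2.1), this gives (1.1).

**(ii)** The first marginal of $\gamma$ is $\nu_0$ on $(-\infty,0]$ and $\mathbb EN(da)=\mathbb E\lambda_a\,da$ on $(0,\infty)$. It vanishes on $m$-null sets, and therefore so do all the $\nu_t$ and $\gamma(\cdot\times\{\infty\})$. By (2.3) and Fubini's theorem, $\gamma\ll m\otimes\ell$. By (2.2), $\gamma$ is $\sigma$-finite.

Let $e$ be its density, extended by zero outside $\Delta$, and set

$$
g(a,t)=\int_{(t,\infty]}e(a,b)\,\ell(db),\qquad t\ge a^+.
$$

Then (2.2) gives the formula for $\nu_t$. Formula (2.3) gives

$$
e(a,b)=\rho(b,b-a)\,g(a,b)\quad\text{for $m\otimes\mathrm{Leb}$-almost every $(a,b)\in\Delta$ with } b<\infty. \tag{A.2}
$$

For $m$-almost every $a$, $g(a,t)$ is finite at all rational $t>a^+$. Being non-increasing in $t$, it is finite at all $t>a^+$. It is then locally absolutely continuous, with derivative $-\rho(t,t-a)g(a,t)$.

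If $g(a,r)=0$, then (3.1) is trivial. Otherwise we integrate the derivative of $\log g$ up to the first zero $t_0$ of $g(a,\cdot)$, which gives (3.1) for $t<t_0$. If $t_0<\infty$, the integral of $\rho$ over $(r,t_0)$ is infinite, and both sides of (3.1) vanish for $t\ge t_0$.

By monotone convergence, $g(a,t)\uparrow g(a,a^+)$ as $t\downarrow a^+$. This limit is the density of the first marginal of $\gamma$, which was identified above. Finally, (2.1) for functions of $t$ alone gives $\mathbb E\lambda_a=\int\rho(a,s)\,u_a(ds)$ for almost every $a>0$. ∎

### A.2. Proof of Theorem 3.2

**(i)** In this part we take $m=\nu_0+\tilde\nu_0+\mathrm{Leb}_{(0,\infty)}$ for both trains. Section A.1 is unchanged, except that $g(\cdot,0)$ and $\tilde g(\cdot,0)$ are now the densities of $\nu_0$ and $\tilde\nu_0$. We may assume that the right side of (3.3) is finite.

Put $D=(g-\tilde g)^+$ and $z=e-\tilde e=\rho g-\tilde\rho\tilde g$, the rates being evaluated at $(b,b-a)$. Double integrals below are taken over $\Delta\cap\{b\le T\}$ with respect to $m(da)\,db$.

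Considering separately the cases $g>\tilde g$ and $g\le\tilde g$, we find

$$
0\le z^+-z\,\mathbf 1_{g>\tilde g}\le|\rho-\tilde\rho|\,(g\wedge\tilde g). \tag{A.3}
$$

Moreover $\iint z^+\le\iint e=\mathbb EN_T<\infty$. So $z\mathbf 1_{g>\tilde g}$ is integrable.

For almost every $a\le T$ we have $g(a,a^+)<\infty$. Hence $D(a,a^+)$ is well defined, even if $\tilde g(a,a^+)=\infty$, and it is the limit of $D(a,t)$ as $t\downarrow a^+$. The function $D(a,\cdot)$ is locally absolutely continuous, with derivative $-z\mathbf 1_{g>\tilde g}$. Integrating in time and then in $a$ gives

$$
d_{TV}(u_T,\tilde u_T)=d_{TV}(u_0,\tilde u_0)+\int_0^TD(b,b)\,db-\iint z\,\mathbf 1_{g>\tilde g}.
$$

By (3.2) and (A.2), $g(b,b)=\int e(a,b)\,m(da)$ for almost every $b>0$, and likewise for $\tilde g$. Thus $D(b,b)\le\int z^+(a,b)\,m(da)$. Now (A.3) yields (3.3).

**(ii)** Let $A=\{a:g(a,a^+)=0\}$. The first marginal of $\gamma$ does not charge $A$. So almost surely no $T_n$ lies in $A$, which gives $\nu_0(A)=0$ and $\gamma(\mathbb R\times A)=0$.

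For almost every $a\notin A$, we have $0<g(a,r)<\infty$ for $r$ close to $a^+$. If $g(a,t)=0$, the exponential in (3.1) then vanishes, and so $\tilde g(a,t)=0$. This has two consequences:

* $\tilde\nu_t\ll\nu_t$ on $A^c$;
* $\tilde\gamma\ll\gamma$ on $A^c\times(0,\infty)$, by (A.2).

In particular $\tilde\gamma(A^c\times A)=0$. Since $\tilde T_0\notin A$ almost surely, induction shows that no $\tilde T_n$ lies in $A$. Thus $\tilde\nu_t(A)=0$, and $\tilde\nu_t\ll\nu_t$. Exchanging the two trains ends the proof. ∎

### A.3. Existence of an intensity

**Lemma A.1.** *Let $-\infty<T_0\le0<T_1\le T_2\le\cdots$ tend to infinity and increase strictly while finite. Suppose that, for each $n$, the law of $(T_0,\dots,T_n)$ is absolutely continuous with respect to $\nu_0\otimes\ell^{\otimes n}$. Then these points form a spike train in their natural filtration.*

*Proof.* Let $H_n$ be the conditional law of $T_{n+1}$ given $T_0,\dots,T_n$. Jacod's formula [11, Proposition 3.1] states that the compensator in the natural filtration is $H_n(dt)/H_n([t,\infty])$ on $(T_n,T_{n+1}]$.

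By assumption, $H_n$ has a jointly measurable density on $(0,\infty)$, which gives a predictable intensity. When $T_n<T$, its integral over $(T_n,T_{n+1}\wedge T]$ is $-\log H_n([T_{n+1}\wedge T,\infty])$, which is almost surely finite. Only finitely many $n$ contribute. ∎

### A.4. Proof of Theorem 3.5

**Necessity.** Follow the date of the last spike during $(r,T]$. It changes finitely many times, so

$$
\mathbf 1_A(T_{N_T})+\#\{\text{exits from }A\}=\mathbf 1_A(T_{N_r})+\#\{\text{entries into }A\}.
$$

Taking expectations and using (2.3) gives $(\mathcal P_{bal})$.

**Sufficiency.** We proceed in five steps.

*Step 1: the gap measure.* For $A\subset(-\infty,r]$, the balance property reads

$$
\nu_T(A)+Q_{r,T}(A,\mathbb R)=\nu_r(A).
$$

So the restrictions of $\nu_T$ to $(-\infty,r]$ decrease as $T\to\infty$. Their limits are consistent in $r$ and define a measure $\nu_\infty$. Define $\gamma$ by (2.3) and by $\gamma(\cdot\times\{\infty\})=\nu_\infty$. Letting $T\to\infty$ above shows that (2.2) holds.

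If $m(A)=0$, the balance property with $r=0$ gives $\nu_T(A)=0$. Hence $\gamma\ll m\otimes\ell$. It remains to find a spike train with gap measure $\gamma$.

*Step 2: one time window.* Fix an integer $r\ge0$ and put $I=(r,r+1]$. Let $\gamma^r$ be the restriction of $\gamma$ to $\{a\le r+1,\ b>r\}$.

A *cut* is a Borel set $A$ with $(-\infty,r]\subset A\subset(-\infty,r+1]$. Its complement is taken in $\mathbb R\cup\{\infty\}$. We say that a measure $\gamma'\le\gamma^r$ has *value* $v\in[0,1]$ if

$$
\gamma'(A\times A^c)=v+\gamma'(A^c\times A)\quad\text{for all cuts }A. \tag{A.4}
$$

By $(\mathcal P_{bal})$ and (2.2), $\gamma^r$ has value $1$.

A *chain* is a sequence $x_0<\dots<x_{k+1}\le\infty$, with $k\ge0$, such that $x_0\le r$, $x_1,\dots,x_k\in I$ and $x_{k+1}>r+1$. The *edge measure* of a measure on chains is the integral of $\sum_i\delta_{(x_i,x_{i+1})}$. A measure on chains is *regular* if, for each $k$, it is absolutely continuous with respect to $m\otimes\ell^{\otimes(k+1)}$.

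**Claim.** *If $\gamma'$ has value $v>0$, there is a regular measure on chains of bounded length whose mass is at least $v/2$ and whose edge measure is at most $\gamma'$.*

*Step 3: duality.* Let $\mathcal C$ be the convex set of Borel functions $f:\mathbb R\cup\{\infty\}\to[0,1]$ equal to $1$ on $(-\infty,r]$ and to $0$ on $(r+1,\infty]$. Applying (A.4) to the level sets of $f$ gives

$$
\int(f(a)-f(b))^+\,d\gamma'\ge v,\qquad f\in\mathcal C. \tag{A.5}
$$

Let $\gamma_n$ be the restriction of $\gamma'$ to $\{b-a>1/n\}$. It is finite, because each such gap straddles one of the times $r+i/n$, $0\le i\le n$. The numbers

$$
v_n=\inf_{f\in\mathcal C}\int(f(a)-f(b))^+\,d\gamma_n
$$

increase to a limit $v_\infty$. Testing with $\mathbf 1_{(-\infty,r]}$ shows that $v_\infty\le v$.

Choose $f_n\in\mathcal C$ within $1/n$ of the infimum. By weak compactness in $L^2(I)$ and Mazur's lemma, there are convex combinations $\bar f_n$ of $\{f_i:i\ge n\}$ that converge almost everywhere on $I$ to some $f\in\mathcal C$. By convexity,

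$$
\int(\bar f_n(a)-\bar f_n(b))^+\,d\gamma_n\le v_\infty+1/n.
$$

Neither marginal of $\gamma'$ charges Lebesgue-null subsets of $I$. So Fatou's lemma and (A.5) give $v_\infty=v$. We fix $n$ with $v_n\ge v/2$.

We use the minimax theorem of Kneser and Fan [12, 6]. It states that $\max_W\inf_{\mathcal C}\Phi=\inf_{\mathcal C}\max_W\Phi$ when $W$ is compact and convex, $\mathcal C$ is convex, and $\Phi$ is affine in each variable and continuous in the first. We apply it to

$$
W=\{w\in L^2(\gamma_n):0\le w\le1\},\qquad \Phi(w,f)=\int(f(a)-f(b))\,w\,d\gamma_n,
$$

with the weak topology on $W$. We obtain $w$ such that $\inf_f\Phi(w,f)=v_n$.

Let $\eta=w\gamma_n$, and write $\eta(a,b)$ for its density with respect to $m\otimes\ell$. Let $\eta_{out}$ and $\eta_{in}$ be the densities on $I$ of its first and second marginals. Computing the infimum gives

$$
\eta(\{a\le r\})-\int_I(\eta_{in}-\eta_{out})^+\,dx=v_n. \tag{A.6}
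$$

*Step 4: proof of the claim.* Start a killed Markov chain with $(x_0,x_1)$ distributed according to the restriction of $\eta$ to $\{a\le r\}$. From $x\in I$, let it move with the sub-probability kernel

$$
\frac{\eta(x,b)\,\ell(db)}{\max(\eta_{in},\eta_{out})(x)},\qquad\text{where }0/0=0.
$$

Stop it when it passes $r+1$. Every step is longer than $1/n$, so the number of steps is bounded.

Let $\sigma_i$ be the distribution of $x_i$ restricted to $I$. We have $\sigma_1\le\eta_{in}\,dx$. Suppose that $\sigma_1+\dots+\sigma_i\le\eta_{in}\,dx$. Then the first $i+1$ edges have total distribution at most $\eta$, and so $\sigma_1+\dots+\sigma_{i+1}\le\eta_{in}\,dx$.

By induction, the edge measure is at most $\eta$ and $\sum_i\sigma_i\le\eta_{in}\,dx$. The killed mass is therefore at most $\int_I(\eta_{in}-\eta_{out})^+dx$. By (A.6), the surviving chains have mass at least $v_n\ge v/2$. Their measure is regular, which proves the claim.

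*Step 5: exhaustion and gluing.* A chain leaves a cut exactly once more than it enters it. So the edge measure given by the claim has a value, equal to the mass of the chains. This edge measure is finite. Subtracting it from $\gamma'$ thus preserves (A.4), with a value at most $v/2$.

We iterate from $\gamma^r$ and add up the measures on chains. This gives a regular probability $P_r$ whose edge measure is at most $\gamma^r$. Both measures give mass $1$ to $\{a\le t<b\}$ for every rational $t\in[r,r+1]$. These sets cover $\Delta\cap\{a\le r+1,\ b>r\}$, so the edge measure of $P_r$ equals $\gamma^r$.

The last edge under $P_r$ and the first edge under $P_{r+1}$ have the same law, namely $\gamma$ restricted to $\{a\le r+1<b\}$. Sample a chain from $P_0$. Then, successively, sample from $P_{r+1}$ conditionally on its first edge being the last edge of the previous chain.

The union of these chains is locally finite and has gap measure $\gamma$. By regularity, given the earlier points and the number $k$ of points added at a given stage, these points have a law absolutely continuous with respect to $\ell^{\otimes k}$. Lemma A.1 therefore applies. By (2.2) and (2.3), the resulting spike train has age laws $u_t$ and rate $\rho$. ∎

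## Appendix B. Constructions

### B.1. Proof of Theorem 3.3

*Step 1: from random paths to spike trains.* Let $V$ be a countable totally ordered set. Let $(I_x)_{x\in V}$ be disjoint bounded open intervals of $(0,\infty)$, placed in the same order. Add a smallest element $o$, with $I_o=(-\infty,0]$, and a largest element $\infty$. Let $U_x$ be the uniform law on $I_x$ for $x\in V$, and put $U_o=\nu_0$ and $U_\infty=\delta_\infty$.

Consider a random finite increasing path from $o$ to $\infty$. Let $f(x,y)$ be the probability that it uses the step $x\to y$, and put $f(x)=\sum_yf(x,y)$. Replace each visited vertex $x$ by an independent point with law $U_x$. By Lemma A.1, this gives a spike train, and its gap measure is

$$
\gamma=\sum_{x,y}f(x,y)\,U_x\otimes U_y.
$$

Write $f(x,y)=f(x)p(x,y)$, where $p(x,\cdot)$ is a probability on $\{y>x\}$. Let $R_x=\sum_yp(x,y)U_y$, and let $q_x$ be its density on $(0,\infty)$. Define

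$$
\rho(t,s)=\frac{q_x(t)}{R_x((t,\infty])}\quad\text{if }t-s\in I_x\text{ and }R_x((t,\infty])>0,
$$

and $\rho=0$ otherwise. By (2.2),

$$
\nu_t(da)=\mathbf 1_{a\le t}\sum_xf(x)\,R_x((t,\infty])\,U_x(da).
$$

Also $q_x(t)=0$ for almost every $t$ such that $R_x((t,\infty])=0$. So (2.3) holds, and $\rho$ is a rate.

This rate depends only on the intervals and on $p$. It therefore suffices to build random paths, indexed by $\mu$, for which $p$ does not depend on $\mu$.

*Step 2: parameters.* Put $\xi=\lfloor Y/4\rfloor$, so that $\xi\geq1$ and $\mathbb E\xi=\infty$. Put $\theta_n=1-\delta2^{-n}$.

We choose integers $K_{-1}=0<K_0=1<K_1<\cdots$, with $K_n$ a multiple of $K_{n-1}$ for $n\ge1$, and set

$$
C_n=\mathbb E[\xi\,\mathbf 1_{K_{n-1}<\xi\le K_n}],\qquad \beta_0=0,\qquad \beta_n=\frac{(1-\alpha_{n-1})C_{n-1}}{C_n}\quad(n\ge1),
$$

$$
\alpha_n=1-(1+\beta_n)\frac{\theta_n}{\theta_{n+1}}\quad(n\ge0).
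$$

Once the earlier choices are made, $C_n\to\infty$ as $K_n\to\infty$. This is the only use of the infinite mean. In this limit $\beta_n\to0$ and $\alpha_n\to1-\theta_n/\theta_{n+1}>0$. We can thus choose $K_n$ so that

$$
0<\alpha_n<1,\qquad |J|\,\beta_n\le\alpha_n. \tag{B.1}
$$

These inequalities also hold for $n=0$. None of the parameters depends on $\mu$.

Given $\mu$, define

$$
\pi_n=c+\theta_n(\mu-c),\qquad \kappa_n=c-\frac{\beta_n\theta_n}{\alpha_n}(\mu-c).
$$

Both are probabilities on $J$, the second by (B.1), and $\pi_n$ is everywhere positive. Comparing the coefficients of $\mu-c$ gives the two identities on which the construction rests:

$$
\alpha_n\kappa_n+\beta_n\pi_n=(\alpha_n+\beta_n)\,c, \tag{B.2}
$$

$$
\alpha_n\kappa_n+(1-\alpha_n)\pi_{n+1}=\pi_n. \tag{B.3}
$$

*Step 3: the vertices.* Take a rooted ordered tree in which each node of level $n$ has $K_{n+1}/K_n$ children. Level $n$ then has $K_n$ nodes.

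To each node $\sigma$, attach an entry vertex $h(\sigma)$ and exit vertices $r(\sigma,j)$, $j\in J$. We call $j$ the *label* of $r(\sigma,j)$. Order these vertices recursively: first $h(\sigma)$, then the vertices of the subtrees of the children of $\sigma$ from left to right, and last the $r(\sigma,j)$ in a fixed order.

Put padding vertices $d_1<d_2<\cdots$ before all of these. Give the vertices introduced so far positive lengths $l_x$ with sum $\varepsilon$, and let

$$
I_x=\Big(\sum_{y<x}l_y,\ \sum_{y\le x}l_y\Big)\subset(0,\varepsilon).
$$

Finally, for each $j=(j_1,\dots,j_M)\in J$, add a *terminal sequence* of vertices, with $j_k$ intervals inside $(k\varepsilon,(k+1)\varepsilon)$. The intervals of all terminal sequences are disjoint, and these vertices are ordered by position.

*Step 4: the path.* Sample $Y$, and let $L$ be the integer such that $K_{L-1}<\xi\le K_L$. Select a uniformly random set of $\xi$ nodes of level $L$.

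Given $L=n$ and this set, cross each selected node $\sigma$ independently by one of two routes.

* With probability $\alpha_n$, draw $j$ from $\kappa_n$ and take the *short route*
$$h(\sigma)\to r(\sigma,j).$$
* With probability $1-\alpha_n$, draw a uniform child $\sigma'$ of $\sigma$ and an independent $j$ from $\pi_{n+1}$, and take the *long route*
$$h(\sigma)\to h(\sigma')\to r(\sigma',j)\to r(\sigma,j).$$

These crossings use $Z\le4\xi\le Y$ vertices. The path starts at $o$, visits $d_1,\dots,d_{Y-Z}$, and performs the crossings from left to right. If $j^*$ is the label of the last crossing, it then follows the terminal sequence of $j^*$ and goes to $\infty$.

This path is finite and increasing. It produces exactly $Y$ spikes in $(0,\varepsilon)$, which proves (i).

*Step 5: $p$ does not depend on $\mu$.* The joint law of $Y$, the selected nodes, the types of routes and the chosen children does not involve $\mu$. So $f(x,\cdot)$ is independent of $\mu$ when $x$ is $o$ or a padding vertex. From a terminal vertex, the next step is deterministic.

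Now fix a node $\sigma$ of level $n$. It can be visited in two mutually exclusive ways.

* It is selected. This has probability $w_n=C_n/K_n$.
* It is the child used in a long route through its parent. For $n\geq1$ this has probability $w_{n-1}(1-\alpha_{n-1})K_{n-1}/K_n=\beta_nw_n$. For $n=0$ it has probability $0=\beta_0w_0$.

Consider the steps from $h(\sigma)$. Those leading to the entry vertices of children have probabilities independent of $\mu$. For the others, (B.2) gives

$$
f\big(h(\sigma),r(\sigma,j)\big)=w_n\big(\alpha_n\kappa_n(j)+\beta_n\pi_n(j)\big)=w_n(\alpha_n+\beta_n)\,c(j),
$$

which is also independent of $\mu$.

Consider next the steps from $r(\sigma,j)$. The step to the exit vertex of the parent has probability $\beta_nw_n\pi_n(j)$. The other steps occur only when $\sigma$ is selected. By (B.3), the label of $\sigma$ then has law $\pi_n$, conditionally on the selected set. That set determines whether the path goes to a given later entry vertex or leaves the tree.

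Hence every $f(r(\sigma,j),y)$ equals $\pi_n(j)$ times a number independent of $\mu$. The positive factor $\pi_n(j)$ cancels in $p(r(\sigma,j),y)$.

At vertices that are never visited, we fix $p$ independently of $\mu$. By Step 1, all the trains $N^\mu$ have a common rate.

*Step 6: conclusion.* By (B.3), the label $j^*$ has law $\pi_n$ given $L=n$. Its law is therefore $\theta\mu+(1-\theta)c$, where $\theta=\mathbb E\theta_L\in[1-\delta,1)$.

The vector of counts in the $M$ bins equals $j^*$, which proves (ii). The last spike before $\varepsilon$ lies in the interval of an exit vertex with label $j^*$. So $j^*$ is a fixed measurable function of $S_\varepsilon$, which proves (iii). ∎

### B.2. Proof of Proposition 4.1

Define $\nu_t$ by (2.2) and $g$ as in Section A.1. Put $\rho(b,b-a)=e(a,b)/g(a,b)$ where this is well defined and finite, and $\rho=0$ elsewhere. Then (2.3) holds. By Theorem 3.5 and (2.2), it suffices to check $(\mathcal P_{bal})$.

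On $(-\infty,0]$, the measure $\nu_r$ increases to $\nu_0$ as $r\downarrow0$. Hence $\nu_r\to\nu_0$ in total variation, and by monotone convergence we may assume $r>0$.

Let $\gamma^\circ$ be the restriction of $\gamma$ to $\{r<a<b\le T\}$. Let $\mu_1$ be the $b$-marginal of $\gamma$ on $\{a\le r<b\le T\}$, and let $\mu_2$ be the $a$-marginal of $\gamma$ on $\{r<a\le T<b\}$. These two measures are finite and absolutely continuous. After cancelling finite terms, $(\mathcal P_{bal})$ becomes

$$
\gamma^\circ(A^c\times A)+\mu_1(A)=\gamma^\circ(A\times A^c)+\mu_2(A). \tag{B.4}
$$

Since all the $\nu_t$ have mass one,

$$
\gamma^\circ(\{a\le t<b\})=(\mu_1-\mu_2)((r,t]),\qquad r<t\le T.
$$

Both sides vanish at $t=T$. Integrating against $f'$ therefore gives, for Lipschitz $f$,

$$
\int(f(b)-f(a))\,d\gamma^\circ=\int f\,d(\mu_2-\mu_1). \tag{B.5}
$$

If both $\gamma^\circ$ terms in (B.4) are infinite, there is nothing to prove. Suppose that one of them is finite. Put $f=\mathbf 1_{A\cap(r,T]}$ and $h_0=(T-r)/2$.

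From $\int(b-a)\,d\gamma^\circ\le T-r$ we get $\int_0^{h_0}h\,j(h)\,dh<\infty$. This controls the pairs $(a,a+h)$ that straddle $r$ or $T$. The positive and negative parts of $f(\cdot+h)-f$ have the same Lebesgue integral. So the lower bound on $e$ gives

$$
\int_0^{h_0}j(h)\,\|f(\cdot+h)-f\|_{L^1(\mathbb R)}\,dh<\infty.
$$

Let $f_k$ be standard mollifications of $f$. For each $h$, the difference $f_k(\cdot+h)-f_k$ converges in $L^1$ to $f(\cdot+h)-f$, and its norm is at most that of the limit.

We now pass to the limit in (B.5) for $f_k$. On $\{b-a\le h_0\}$ we use the upper bound on $e$ and dominated convergence in $h$. The remaining measures are finite with absolutely continuous marginals, and $f_k\to f$ boundedly almost everywhere. Thus (B.5) holds for $f$ with an absolutely convergent integral, which is (B.4). ∎
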